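\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\est}{\widehat{\theta}_n^w}
\newcommand{\Wn}{\overline{W}_{\!n}}
\newcommand{\ii}{\mathrm{i}}

\title[Weighted M-estimators: a short proof]{Weighted M-estimators for
clustered data: a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the weak consistency, strong consistency and
asymptotic normality obtained by El~Asri, Blanke and Gabriel for weighted
M-estimators with clustered data. All the laws of large numbers are replaced by
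one inequality for sums with negative mean, which is proved by leaving out one
cluster. No truncation and no uniform convergence are needed. Both forms of
consistency follow from a single bound that holds for every sample size.
\end{abstract}

\keywords{M-estimation, Clustered data, Consistency, Moment inequality}
\subjclass[2020]{62F12, 60E15}
\maketitle

\section{Introduction}

Since \citet{Hu64}, minimizing an empirical loss has been a standard way to
build robust estimators. The large sample theory for independent observations
is presented in \citet[Chapter~5]{Va98}.

For observations grouped in clusters, \citet{NLOa,NLOb} investigate the spatial
median and its weighted version, and \citet{EA13} considers general losses. The
main asymptotic result of \citet{EBG}, stated in their Theorems~3.1 and~3.2, is
that these weighted M-estimators are consistent, weakly or strongly according
to the weights, and asymptotically normal. Their proof imports two theorems on
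triangular arrays, collected in their Theorem~A.1: a weak law from \citet{CT97}
and a separate strong law. Each is then made uniform in the parameter. Later
work on clusters also goes through a uniform law. \citet{HL19} treat unit
weights and \citet{YTT26} treat weights inversely proportional to the cluster
sizes. These two papers allow unequal marginal distributions, and their uniform
laws, which hold in probability, rest on the approach of \citet{An92}.

We use instead the observation of \citet{Wa49} that consistency depends only on
the signs of finitely many averages with negative mean. Our point is that these
averages should not be centered. When the mean is negative, the moments of the
positive part can be bounded in a few lines, by the same computation for every
order greater than one (Lemma~\ref{l31}). This lemma replaces the weak law, the
strong law and their uniform versions. It also controls the Hessian in the
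proof of normality, whose outline remains the classical one. The central limit
step is proved in full, so that only textbook inequalities, the Borel--Cantelli
and Slutsky lemmas and L\'evy's continuity theorem are taken for granted.

The contribution is the proof of Lemma~\ref{l31} rather than its rate, which is
classical for equal weights \citep{BK65} and can in general be extracted from
the inequalities of \citet{FN71}, obtained by truncation and exponential
bounds. Related polynomial bounds for convex M-estimators of a real parameter
are given by \citet{Fe23}. We borrow the leave-one-out expansion used by
\citet{Ro70} for nonnegative summands, and a numerical inequality of the type
used by \citet{BL83}. That a negative drift yields moment bounds is familiar
for random walks \citep{KW56,PR99}. We are not aware of an earlier proof
combining these ingredients as below.

We first recall the model, then prove consistency and asymptotic normality. The
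two lemmas are proved in the Appendix. Variance estimation and breakdown
points, also studied by \citet{EBG}, are not considered.

\section{The framework}

The data form $n$ independent clusters $X_i=(X_{i1},\dots,X_{im_i})$, and
$N_n=\sum_{i=1}^n m_i$. All the $X_{ij}$ have the same law $P$ on $\R^d$, and
we write $Pf=\E f(X_{11})$. The parameter set $\Theta\subset\R^d$ is bounded
and convex. The loss $\rho(x,a)$ is measurable in $x$, and $\theta\in\Theta$
minimizes $M(a)=P\rho(\cdot,a)$. Inside a cluster, all pairs of distinct
observations have the same law; this serves only to define the matrices
$C_{\theta,i}$ below. The further condition $N_n/n\to\ell$ of \citet{EBG} will
not be needed.

Each $X_{ij}$ receives a deterministic weight $w_{ij}>0$, which is allowed to
depend on $n$. We set
\[
W_i=\sum_{j=1}^{m_i}w_{ij},\qquad \Wn=\sum_{i=1}^n W_i,\qquad
P_nf=\frac1{\Wn}\sum_{i=1}^n\sum_{j=1}^{m_i}w_{ij}f(X_{ij}).
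\]
Thus $P_n$ is a probability measure. Dividing by $\Wn$ rather than by $N_n$ has
no effect on the next two definitions, in which estimators are, as usual, taken
to be measurable.

\begin{defi}\label{d21}
A weighted M-estimator $\est$ is any minimizer over $\Theta$ of
$a\mapsto P_n\rho(\cdot,a)$.
\end{defi}

For a smooth loss, $\psi$ and $\dot\psi$ stand for the gradient and the Hessian
of $\rho$ in $a$. In that case, the framework of \citet{EBG} includes the first
order condition $P\psi(\cdot,\theta)=0$ and its empirical counterpart.

\begin{defi}\label{d22}
In the smooth case, $\est\in\Theta$ is any solution of $P_n\psi(\cdot,a)=0$.
\end{defi}

Whatever the dependence inside a cluster, Minkowski's inequality gives
\begin{equation}\label{e21}
\E\Big|\sum_{j=1}^{m_i}w_{ij}f(X_{ij})\Big|^p\le W_i^p\,P|f|^p,\qquad p\ge1.
\end{equation}

\section{Asymptotic results}

The assumptions and theorems are numbered as in \citet{EBG}. We start with
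their conditions for consistency.

\begin{ass}[A\ref{a31}]\label{a31}\leavevmode
\begin{enumerate}[(a)]
\item $\inf\{M(a):a\in\Theta,\ \|a-\theta\|\ge\epsilon\}>M(\theta)$ for every
$\epsilon>0$;
\item $\Wn/N_n\to1$;
\item $\sup_{a\in\Theta}P|\rho(\cdot,a)|^{1+\delta}<\infty$, where $\delta$
satisfies one of the following:
\begin{enumerate}[(i)]
\item $\delta>0$ and $\sum_{i=1}^n(W_i/N_n)^{1+\delta}\to0$;
\item $\delta>1$, $\sum_{n\ge1}\sum_{i=1}^n(W_i/N_n)^{1+\delta}<\infty$ and,
for some $s>0$, $\sum_{n\ge1}\big(\sum_{i=1}^n(W_i/N_n)^2\big)^s<\infty$.
\end{enumerate}
\end{enumerate}
\end{ass}

The weights will enter the proof only through
\[
u_n=\sum_{i=1}^n\big(W_i/\Wn\big)^{1+\delta}.
\]
In view of A\ref{a31}(b), this sequence tends to zero in case (i) and is
summable in case (ii). The following theorem concerns the estimator of
Definition~\ref{d21}.

\begin{theo}\label{t31}
Let A\ref{a31} hold. Suppose that there are $\lambda\in(0,1]$ and $k\ge0$ with
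$Pk^{1+\delta}<\infty$ such that
\[
|\rho(x,a_1)-\rho(x,a_2)|\le k(x)\|a_1-a_2\|^\lambda,
\qquad x\in\R^d,\quad a_1,a_2\in\Theta.
\]
Then, for each $\epsilon>0$, there is a constant $C_\epsilon$, independent of
$n$, of the cluster sizes and of the weights, such that
\begin{equation}\label{e31}
\Prob\big(\|\est-\theta\|\ge\epsilon\big)\le C_\epsilon\,u_n .
\end{equation}
In particular, $\est\to\theta$ in probability under A\ref{a31}(c)-(i), and
almost surely under A\ref{a31}(c)-(ii).
\end{theo}

\begin{proof}
We rely on the following bound, proved in the Appendix.

\begin{lem}\label{l31}
Let $\delta>0$, $P|f|^{1+\delta}<\infty$ and $t>Pf$. Then
$\Prob(P_nf\ge t)\le Cu_n$, where $C$ depends only on $P$, $f$, $t$ and
$\delta$.
\end{lem}

Let $A=\{a\in\Theta:\|a-\theta\|\ge\epsilon\}$. By A\ref{a31}(a), we can fix
$h>0$ so small that the functions
\[
f_a=\rho(\cdot,\theta)-\rho(\cdot,a)+h^\lambda k,\qquad a\in A,
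\]
all satisfy $Pf_a<0$. As $A$ is bounded, it has a finite subset $F$ such that
every point of $A$ is within distance $h$ of a point of $F$. If $\est$ is
within $h$ of $a\in F$, then
$P_nf_a\ge P_n\rho(\cdot,\theta)-P_n\rho(\cdot,\est)\ge0$. Lemma~\ref{l31} with
$t=0$ therefore gives
\[
\Prob(\est\in A)\le\sum_{a\in F}\Prob(P_nf_a\ge0)\le C_\epsilon\,u_n .
\]
This is \eqref{e31}, and it settles case (i). In case (ii), apply the
Borel--Cantelli lemma for $\epsilon=1,\frac12,\frac13,\dots$
\end{proof}

\begin{rmk}
The proof of Lemma~\ref{l31} shows that $\E(P_nf)_+^{1+\delta}=O(u_n)$ when
$Pf<0$, where $x_+=\max(x,0)$. For $\delta>1$, which is the range of case
(ii), centering destroys this bound. Indeed, if $m_i=w_{ij}=1$, $Pf=0$ and
$Pf^2>0$, the left side has order at least $n^{-(1+\delta)/2}$, whereas
$u_n=n^{-\delta}$. This is why we work with $P_nf_a$ and not with
$P_n\rho(\cdot,a)-M(a)$.
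\end{rmk}

We turn to the limit distribution. From now on, the functions $\rho(x,\cdot)$
are twice differentiable on an open ball $\mathcal U$ centered at $\theta$, and
$P\psi(\cdot,\theta)=0$. Matrices carry the operator norm; another choice would
only change constants.

\begin{ass}[A\ref{a32}]\label{a32}\leavevmode
\begin{enumerate}[(a)]
\item $\Wn/N_n\to1$ and
$N_n^{-1}\sum_{i=1}^n\sum_{j=1}^{m_i}w_{ij}^2\to c_w<\infty$;
\item $N_n^{-1}\sum_{i=1}^n\sum_{j\ne j'}w_{ij}w_{ij'}C_{\theta,i}\to
C_\theta^w$, where
\[
C_{\theta,i}=\E\,\psi(X_{ij},\theta)\psi^T(X_{ij'},\theta),\qquad j\ne j';
\]
\item for some $\eta>0$, $P\|\psi(\cdot,\theta)\|^{2+\eta}<\infty$ and
$N_n^{-1-\eta/2}\sum_{i=1}^nW_i^{2+\eta}\to0$;
\item for some $\delta>0$, $\lambda>0$ and $k\ge0$, the moments
$P\|\dot\psi(\cdot,\theta)\|^{1+\delta}$ and $Pk^{1+\delta}$ are finite,
$\sum_{i=1}^n(W_i/N_n)^{1+\delta}\to0$, and
\[
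\|\dot\psi(x,a_1)-\dot\psi(x,a_2)\|\le k(x)\|a_1-a_2\|^\lambda,
\qquad a_1,a_2\in\Theta\cap\mathcal U.
\]
\end{enumerate}
\end{ass}

Conditions (a) and (d) imply again that $u_n\to0$. We put
$B_\theta=P(\psi\psi^T)(\cdot,\theta)$ and $V_\theta=P\dot\psi(\cdot,\theta)$;
the latter matrix is symmetric, as a mean of Hessians. The estimator is now
that of Definition~\ref{d22}, and it is enough that its equation hold with
probability tending to one. This covers a consistent minimizer when $\theta$ is
interior to $\Theta$.

\begin{theo}\label{t32}
If A\ref{a32} holds, $V_\theta$ is invertible and $\est\to\theta$ in
probability, then
\[
\sqrt{N_n}\,(\est-\theta)\xrightarrow[n\to\infty]{d}
N\big(0,\;V_\theta^{-1}(c_wB_\theta+C_\theta^w)V_\theta^{-1}\big).
\]
\end{theo}

\begin{proof}
Let $D_n=\sqrt{N_n}(\est-\theta)$ and
$G_n=-V_\theta^{-1}\sqrt{N_n}\,P_n\psi(\cdot,\theta)$. The next lemma, also
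proved in the Appendix, shows that $G_n$ has the announced limit.

\begin{lem}\label{l32}
Conditions A\ref{a32}(a)-(c) imply that $\sqrt{N_n}\,P_n\psi(\cdot,\theta)$
converges in distribution to $N(0,c_wB_\theta+C_\theta^w)$.
\end{lem}

It remains to see that $D_n-G_n\to0$ in probability. Set
\[
r_n=\|V_\theta^{-1}\|\,\Big(\|P_n\dot\psi(\cdot,\theta)-V_\theta\|
+\|\est-\theta\|^\lambda\,P_nk\Big).
\]
Lemma~\ref{l31}, applied to $k$ and to each entry of
$\pm\dot\psi(\cdot,\theta)$, shows that $r_n\to0$ in probability. Hence, with
probability tending to one, $r_n\le\frac12$, $\est\in\mathcal U$ and
$P_n\psi(\cdot,\est)=0$. On this event, consider the usual Newton map
$a\mapsto a-V_\theta^{-1}P_n\psi(\cdot,a)$ \citep[compare][]{Ku18}. Its
Jacobian has norm at most $r_n$ on the segment from $\theta$ to $\est$, so the
mean value inequality gives
\[
\|D_n-G_n\|\le r_n\|D_n\|\le\tfrac12\|D_n-G_n\|+r_n\|G_n\|.
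\]
Thus $\|D_n-G_n\|\le2r_n\|G_n\|$ on this event, and $r_n\|G_n\|\to0$ in
probability. Slutsky's lemma concludes the proof.
\end{proof}

\appendix

\section{Proof of the auxiliary results}

\subsection{Proof of Lemma~\ref{l31}}

Subtracting $(t+Pf)/2$ from both $f$ and $t$, we may assume that $Pf<0<t$. Let
$\gamma=-Pf/P|f|>0$, so that $P(f+\gamma|f|)=0$.

Choose $c\in(0,1)$ such that $|(1+s)^\delta-1|\le\gamma$ for $|s|\le c$, and
put $K=(1+1/c)^\delta$. For real $x$ and $y$, the quantity
$|(x+y)_+^\delta-x_+^\delta|$ is at most $\gamma x_+^\delta$ if $|y|\le c|x|$
(write $y=sx$), and at most $(|x|+|y|)^\delta\le K|y|^\delta$ otherwise. Hence
\begin{equation}\label{ea1}
y\,(x+y)_+^\delta\le(y+\gamma|y|)\,x_+^\delta+K|y|^{1+\delta}.
\end{equation}

Write $S=P_nf=\sum_{i=1}^nY_i$, where $Y_i=\sum_jw_{ij}f(X_{ij})/\Wn$. We apply
\eqref{ea1} to the independent variables $y=Y_i$ and $x=S-Y_i$, both of which
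belong to $L^{1+\delta}$:
\begin{align*}
\E S_+^{1+\delta}&=\sum_{i=1}^n\E\big(Y_i\,S_+^\delta\big)\\
&\le\sum_{i=1}^n\E\big(Y_i+\gamma|Y_i|\big)\;\E(S-Y_i)_+^\delta
+K\sum_{i=1}^n\E|Y_i|^{1+\delta}.
\end{align*}
In the last line, the first sum is nonpositive, because
\[
\E(Y_i+\gamma|Y_i|)\le (W_i/\Wn)\,P(f+\gamma|f|)=0.
\]
The second sum is at most $u_nP|f|^{1+\delta}$ by \eqref{e21}. Markov's
inequality now gives the lemma, with $C=Kt^{-1-\delta}P|f|^{1+\delta}$. \qed

\subsection{Proof of Lemma~\ref{l32}}

Since $\Wn/N_n\to1$, it suffices to treat
$N_n^{-1/2}\sum_{i,j}w_{ij}\psi(X_{ij},\theta)$. Fix $v\in\R^d$. The variables
$Z_i=N_n^{-1/2}\sum_jw_{ij}\,v^T\psi(X_{ij},\theta)$ are independent and
centered; let $\sigma_i^2=\E Z_i^2$. Expanding the squares and using
A\ref{a32}(a)-(b) for the first limit, and \eqref{e21} with A\ref{a32}(c) for
the second, we find
\[
s_n^2:=\sum_{i=1}^n\sigma_i^2\to v^T(c_wB_\theta+C_\theta^w)v,
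\qquad L_n:=\sum_{i=1}^n\E|Z_i|^{2+\eta}\to0 .
\]
These are Lyapunov's conditions. We include the classical argument
\citep[see][Section~27]{Bi95}, in a form that allows a zero limit variance. For
$h>0$ and real $z$, Taylor's formula gives
\[
\big|e^{\ii z}-1-\ii z+\tfrac12z^2\big|\le\min(|z|^3,z^2)
\le hz^2+h^{-\eta}|z|^{2+\eta}.
\]
Let $\xi$ be standard normal and $\kappa=\E|\xi|^{2+\eta}$. The variables $Z_i$
and $\sigma_i\xi$ share their first two moments, and
$\E|\sigma_i\xi|^{2+\eta}\le\kappa\,\E|Z_i|^{2+\eta}$ by Jensen's inequality.
Since $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ for complex numbers of modulus at
most one,
\[
\big|\E e^{\ii\sum_iZ_i}-e^{-s_n^2/2}\big|
\le\sum_{i=1}^n\big|\E e^{\ii Z_i}-\E e^{\ii\sigma_i\xi}\big|
\le2hs_n^2+(1+\kappa)h^{-\eta}L_n .
\]
Let $n\to\infty$ and then $h\to0$. The characteristic functions converge at
every $v$ to that of $N(0,c_wB_\theta+C_\theta^w)$, which by L\'evy's
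continuity theorem implies convergence in distribution. \qed

\end{document}
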